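\documentclass[a4paper,12pt]{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\ci{\!\perp\!}
\def\nci{\!\not\perp\!}
\def\bA{{\mathbf A}}\def\bB{{\mathbf B}}\def\bC{{\mathbf C}}\def\bF{{\mathbf F}}
\def\bP{{\mathbf P}}\def\bQ{{\mathbf Q}}\def\bR{{\mathbf R}}\def\bT{{\mathbf T}}
\def\bU{{\mathbf U}}\def\bV{{\mathbf V}}\def\bX{{\mathbf X}}\def\bY{{\mathbf Y}}
\def\bZ{{\mathbf Z}}

\begin{document}

\title[]{Reordering Bayesian Network Structures in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that we are given a Bayesian network structure $G$ with $n$ nodes and a node ordering $\alpha$, and that we need the minimal directed independence map $G_\alpha$ of $G$ relative to $\alpha$. This is the basic step in combining several structures into a consensus structure. Pe\~na (2011) proved that a suitable sequence of arc additions and covered arc reversals produces $G_\alpha$, in $O(n^3)$ time. In this paper, we produce $G_\alpha$ and the whole sequence in $O(n+b)$ expected time, where $b$ is the number of arcs in $G_\alpha$. This is optimal. The algorithm is randomized, with polynomially small error probability, and it has deterministic versions that take $O(n+b\log n)$ and $O(n^2)$ time. Linear expected time then also suffices to decide whether one structure is an independence map of another, and to construct the sequence in Meek's conjecture. In contrast, we prove that it is NP-complete to decide whether three structures have even one independence in common.
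\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The structure of a Bayesian network is a directed and acyclic graph (DAG), which stands for a set of conditional independences. Different experts usually propose different DAGs for the same domain. One may then look for a consensus DAG, which asserts no independence that some expert denies and is as simple as possible under this constraint. Pe\~na (2011) proved this problem NP-hard when simplicity is measured by the number of parameters. The standard remedy is the heuristic of Matzkevich and Abramson (1992, 1993a,b). It fixes a node ordering $\alpha$, replaces each given DAG $G$ by its minimal directed independence (MDI) map $G_\alpha$ relative to $\alpha$, and takes the union of these maps. The main result of Pe\~na (2011, Theorem 5) is that two algorithms by Matzkevich and Abramson, Methods A and B, transform $G$ into $G_\alpha$ once they are suitably corrected. They work by covering and reversing arcs, and they can be run in $O(n^3)$ time on a DAG with $n$ nodes.

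In this paper, we prove that the transformation can be carried out in time proportional to the size of its output. Specifically, let $b$ be the number of arcs in $G_\alpha$. We list every arc addition and covered arc reversal in $O(n+b)$ expected time, with polynomially small error probability. Without randomization, we need $O(n+b\log n)$ time or, alternatively, $O(n^2)$ time (Theorem \ref{the:main}). Thus, we gain a factor of $n$ when $G_\alpha$ is dense and up to $n^2$ when it is sparse. We deduce linear expected time algorithms for deciding whether the independences of one DAG are included in those of another, and for constructing the sequence whose existence was conjectured by Meek (1997) and proven by Chickering (2002). We also strengthen the case for using a heuristic at all. Pe\~na (2011) left open the complexity of finding the consensus DAG that represents the most independences. We show that it is NP-hard to find one that represents any (Theorem \ref{the:np}).

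There are other ways to derive $G_\alpha$, if the sequence of operations is not required. One can run a linear-time search for separations (Geiger et al., 1990) once per node. This takes $O(n(n+a))$ time if $G$ has $a$ arcs, and it decides inclusion within the same bound. One can also read $G_\alpha$ off the Cholesky factor of a generic inverse covariance matrix (see Raskutti and Uhler, 2018), at the price of factorizing an $n\times n$ matrix. We know of no earlier bound for general DAGs that is quadratic in $n$, or nearly linear in $n+b$. Later work on consensus DAGs concentrates on other questions, such as choosing $\alpha$ (Puerta et al., 2021) or limiting the treewidth of the result (Torrijos et al., 2026). The undirected analogue of our problem, computing the fill-in of an elimination ordering, was solved in linear time by Rose et al.\ (1976). However, applying their algorithm to the moral graph of $G$ may give too many arcs, as it does for $A\to C\leftarrow B$ and $\alpha=(A,B,C)$.

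Several of our tools come from earlier work. The order in which we reverse arcs is that of Method B2 in Pe\~na (2011), except that we allow more freedom in breaking ties, and it is close to the selection rule of Chickering (2002). It has a counterpart in sparse QR factorization, where Gillespie and Olesky (1995) order Givens rotations so as to attain the exact patterns found by Hare et al.\ (1993). Our count of the expensive reversals adapts the heavy and light edges of Sleator and Tarjan (1983) to a forest whose paths get merged, as in Georgiadis et al.\ (2011). Comparing sets through sums of random labels goes back to Wegman and Carter (1981).

The paper proceeds as follows. Section \ref{sec:prelim} fixes the notation. Section \ref{sec:np} contains the hardness result. Section \ref{sec:correct} describes the transformation, which we call Method C, and gives a short proof of its correctness. Section \ref{sec:time} proves the main result, and Section \ref{sec:inclusion} draws its consequences. Section \ref{sec:discussion} discusses what remains open.

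\section{Preliminaries}\label{sec:prelim}

All the DAGs in this paper have the same node set $\bV$, with $n=|\bV|\geq 2$. We write $Pa_G(A)$ for the parents of $A$ in $G$, and $Fa_G(A)=Pa_G(A)\cup\{A\}$ for its {\em family}. Every node counts as a descendant and an ancestor of itself. A DAG is {\em consistent} with a node ordering $\alpha$ if all its arcs point forward in $\alpha$. The nodes before $A$ in $\alpha$ form the set $Pre_\alpha(A)$. The {\em moral graph} of a DAG is the undirected graph that joins two nodes whenever some family contains both. An arc $Y\to Z$ is {\em covered} if $Pa_G(Z)=Fa_G(Y)$. To {\em cover} it is to make every parent of $Y$ a parent of $Z$, and every parent of $Z$ other than $Y$ a parent of $Y$. The symbol $\sqcup$ denotes a disjoint union.

An interior node of a path is a {\em collider} if both its arcs on the path point to it. A set $\bZ$ {\em blocks} the path if it contains an interior node that is not a collider, or if it contains no descendant of some collider. Let $\bX$, $\bY$ and $\bZ$ be disjoint, with $\bX$ and $\bY$ non-empty. We write $\bX\ci_G\bY|\bZ$ if $\bZ$ blocks every path between $\bX$ and $\bY$ in $G$. These statements are the {\em independences} represented by $G$, and they form the set $I(G)$. A DAG $H$ is a {\em directed independence map} of $G$ if $I(H)\subseteq I(G)$. We use three standard facts.

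\begin{itemize}
\item[(F1)] $A\ci_G B|\bZ$ holds iff $\bZ$ meets every path between $A$ and $B$ in the moral graph of the subgraph of $G$ induced by the ancestors of $\{A,B\}\cup\bZ$ (Lauritzen et al., 1990).
\item[(F2)] The {\em MDI map} $G_\alpha$ of $G$ relative to $\alpha$ has the arc $X\to Y$ iff $X\in Pre_\alpha(Y)$ and $X\nci_G Y|Pre_\alpha(Y)\setminus\{X\}$. A DAG $H$ consistent with $\alpha$ satisfies $I(H)\subseteq I(G)$ iff $G_\alpha$ is a subgraph of $H$ (see Pearl, 1988, Chapter 3).
\item[(F3)] Reversing a covered arc yields a DAG with the same independences (Chickering, 1995, Lemma 1). Adding an arc creates no independence.
\end{itemize}

Runtimes refer to the usual random access machine with words of $\Theta(\log n)$ bits. DAGs are given by adjacency lists, and a randomized algorithm may draw a random word in constant time. Logarithms are binary unless a base is shown.

\section{Finding a Single Common Independence is NP-Hard}\label{sec:np}

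A consensus DAG of $G^1,\ldots,G^m$ is a best DAG among the common directed independence maps of $G^1,\ldots,G^m$. Whatever is meant by best, the first question is whether there is any alternative to a complete DAG. This is the following decision problem.

\medskip
{\bf AGREEMENT}
\begin{itemize}
\item INSTANCE: DAGs $G^1,\ldots,G^m$ over $\bV$.
\item QUESTION: Is $\cap_{i=1}^m I(G^i)$ non-empty?
\end{itemize}

\begin{thm}\label{the:np}
AGREEMENT is NP-complete, even for $m=3$.
\end{thm}

\begin{proof}
A common independence can be verified in polynomial time by (F1). For hardness, we reduce from the satisfiability of formulas in conjunctive normal form in which each clause has only positive or only negative literals. This problem is NP-complete (Garey and Johnson, 1979, problem LO2).

Create two nodes $A$ and $B$, a node for every variable, and a node for every occurrence of a variable in a clause. For every negative clause with $r$ literals, create also $r-1$ auxiliary nodes. The three DAGs are as follows.
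\begin{itemize}
\item For every positive clause with occurrences $L_1,\ldots,L_r$, $G^1$ has the path $A\to L_1\to\cdots\to L_r\to B$. For every negative clause with occurrences $L_1,\ldots,L_r$ and auxiliary nodes $W_1,\ldots,W_{r-1}$, it has the path
\[
A\to L_1\leftarrow W_1\to L_2\leftarrow\cdots\leftarrow W_{r-1}\to L_r\leftarrow B.
\]
It also has $B\to X$ for every variable $X$.
\item $G^2$ has $A\to X\to L\leftarrow B$ for every positive occurrence $L$ of a variable $X$, and $A\to X\leftarrow L\leftarrow B$ for every negative one. It also has $A\to W\leftarrow B$ for every auxiliary node $W$.
\item $G^3$ is a complete DAG over $\bV\setminus\{B\}$, with $B$ isolated.
\end{itemize}
These graphs are acyclic, and the paths listed are the only ones between $A$ and $B$. Every pair of nodes other than $\{A,B\}$ is adjacent in one of the graphs. Hence, there is a common independence iff some $\bZ$ blocks all the paths listed.

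Given a satisfying assignment, let $\bZ$ consist of the true variables and all their occurrences. In $G^1$, the path of a positive clause has a non-collider in $\bZ$, and the path of a negative clause has a childless collider outside $\bZ$. In $G^2$, a path through a true variable has a non-collider in $\bZ$. A path through a false variable or an auxiliary node has a collider with no descendant in $\bZ$. So, all the paths are blocked.

Conversely, let $\bZ$ block all the paths, and declare a variable true iff it is in $\bZ$. By $G^2$, no auxiliary node is in $\bZ$, every positive occurrence in $\bZ$ belongs to a true variable, and every negative occurrence outside $\bZ$ belongs to a false variable. By $G^1$, every positive clause then has an occurrence in $\bZ$, and every negative clause has an occurrence outside $\bZ$. So, the formula is satisfied.
\end{proof}

\begin{cor}
For three DAGs, it is NP-hard to approximate within any factor the largest number of independences represented by a common directed independence map. It is also NP-hard to find such a map with the fewest parameters, whichever numbers of states $r_X\geq 2$ are prescribed for the variables.
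\end{cor}

\begin{proof}
If the formula above is unsatisfiable, then every common map is complete. It thus represents no independence and has $\prod_X r_X-1$ parameters. Otherwise, take a complete DAG whose ordering starts with $\bZ,A,B$, and delete $A\to B$. The result is a common map by (F2). It represents an independence and has fewer parameters.
\end{proof}

The difficulty lies entirely in choosing the node ordering. We show in the rest of the paper that, once the ordering is chosen, linear time suffices.

\section{Method C is Correct}\label{sec:correct}

From now on, we name the nodes $1,\ldots,n$ according to their positions in $\alpha$. Let $t(A)$ be the smallest descendant of $A$ in $G$. We call a node ordering $\beta$ {\em admissible} if it is consistent with $G$ and $t$ is non-decreasing along it. One can be found in linear time. First, compute a topological ordering of $G$, and compute $t$ in a backward pass over it. Then, sort the ordering by $t$ with a stable counting sort. The result is consistent with $G$, because $A\to B$ implies $t(A)\leq t(B)$.

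\begin{figure}[t]
\centering
\small
\begin{tabular}{rl}
\hline
\\
& \underline{Method C($G$, $\alpha$, $\beta$)}\\
\\
& /* Here $\alpha=(1,\ldots,n)$ and $\beta$ is admissible. The output is $G_\alpha$ */\\
\\
1 & $D=G$\\
2 & For $Y=n$ down to $1$ do\\
3 & \hspace{0.3cm} Let $Z_1,\ldots,Z_k$ be the children of $Y$ in $D$ smaller than $Y$, in the order $\beta$\\
4 & \hspace{0.3cm} For $i=1$ to $k$ do\\
5 & \hspace{0.6cm} Cover and reverse $Y\to Z_i$ in $D$\\
6 & Return $D$\\
\\
\hline
\end{tabular}
\caption{Method C.}\label{fig:c}
\end{figure}

Figure \ref{fig:c} shows Method C. We call an iteration of lines 3--5 {\em round $Y$}. We call its $i$-th execution of line 5 {\em step $i$}, and we say that this step {\em handles} $Z_i$. The {\em active} nodes at the start of round $Y$ are $1,\ldots,Y$. When we discuss a round, $Pa$ and $Fa$ without a subscript refer to $D$ at the start of that round. We define $\bU_0=Pa(Y)$ and, for $1\leq i\leq k$,
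\begin{gather*}
\bU_i=\bU_{i-1}\cup(Fa(Z_i)\setminus\{Y\}),\\
\bP_i=Pa(Z_i)\setminus(\bU_{i-1}\cup\{Y\}),\qquad \bQ_i=\bU_{i-1}\setminus Pa(Z_i).
\end{gather*}
The following lemma describes a round. All the lemmas are proven in the appendix.

\begin{lem}\label{lem:round}
$D$ is a DAG after every arc addition and reversal. At the start of round $Y$, it is consistent with the ordering that lists the active nodes as in $\beta$ and then $Y+1,\ldots,n$. Step $i$ adds the arcs from $\bP_i$ to $Y$ and from $\bQ_i$ to $Z_i$, and it ends with $Pa_D(Y)=Fa_D(Z_i)=\bU_i$. Moreover,
\begin{equation}\label{eq:u}
\bU_i=\bU_{i-1}\sqcup\bP_i\sqcup\{Z_i\}=(Fa(Z_i)\setminus\{Y\})\sqcup\bQ_i.
\end{equation}
\end{lem}

\begin{thm}\label{the:correct}
Method C($G$, $\alpha$, $\beta$) returns $G_\alpha$ for every admissible $\beta$.
\end{thm}

\begin{proof}
The DAG returned is consistent with $\alpha$ by Lemma \ref{lem:round}, and it is a directed independence map of $G$ by (F3). Hence, it contains $G_\alpha$ by (F2). We show that it has no other arcs.

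Let $M_j$ be the moral graph of the subgraph of $G$ induced by the ancestors of $\{1,\ldots,j\}$, that is, by the nodes $A$ with $t(A)\leq j$. These graphs grow with $j$. We claim that the following holds at the start of round $Y$.
\begin{quote}
For every active node $Z$, any two nodes in $Fa(Z)$ are joined in $M_{t(Z)}$ by a walk whose interior nodes are all larger than $Y$.
\end{quote}
The claim holds for $Y=n$, because $Fa_G(Z)$ is complete in $M_{t(Z)}$. Assume it for $Y$, and put $Z_0=Y$. By Lemma \ref{lem:round}, the nodes $Z_0,\ldots,Z_k$ occur in this order in $\beta$. Thus, $t(Z_0)\leq\cdots\leq t(Z_k)$. Every $X\in\bU_i$ lies together with $Y$ in $Fa(Z_h)$ for some $0\leq h\leq i$. Therefore:
\begin{quote}
$(*)$ Every $X\in\bU_i$ is joined to $Y$ in $M_{t(Z_i)}$ by a walk whose interior nodes are all larger than $Y$.
\end{quote}
By concatenating two such walks at $Y$, we can join any two nodes of $\bU_i$ through nodes larger than $Y-1$. For $i\geq 1$, the set $\bU_i$ is the new family of $Z_i$. The other nodes smaller than $Y$ keep their families. This proves the claim for $Y-1$.

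The parents of $Y$ in the DAG returned are the nodes $X\in\bU_k$, as later rounds do not change them. Since $t(Z_k)\leq Z_k\leq Y$, $(*)$ gives a walk from $X$ to $Y$ in $M_Y$ that avoids $Pre_\alpha(Y)\setminus\{X\}$. By (F1) and (F2), $X\to Y$ is in $G_\alpha$.
\end{proof}

Method B2 of Pe\~na (2011), to which that paper reduces the corrected Methods A and B, is Method C for one particular $\beta$. This ordering is built from right to left by repeatedly removing the largest sink of $G$.\footnote{The interchanges in Pe\~na's corrected Construct $\beta$ never take place. If $A$ is removed right after $B$ and is not a parent of $B$, then $A$ was already a sink when $B$ was chosen, and so $A<B$.} To see that it is admissible, suppose that $A$ is removed while some $B$ with $t(B)>t(A)$ remains. The node $t(A)$ is removed no later than $A$. At that moment, some descendant of $B$ is a sink, and it is larger than $t(A)$, a contradiction.

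\section{Method C Runs in Linear Time}\label{sec:time}

With Section \ref{sec:inclusion} in mind, we state our estimates for any initial part of a run that consists of whole steps. Let $b$ be the number of arcs in $D$ at the end of that part, and let $\delta(A)$ be the number of nodes then adjacent to $A$. For the whole run, $b$ is the number of arcs in $G_\alpha$. Adjacent nodes stay adjacent, and different steps involve different pairs $\{Y,Z_i\}$. Hence,
\begin{equation}\label{eq:budget}
\sum_{\text{steps}}(1+|\bP_i|+|\bQ_i|)\leq 2b\qquad\text{and}\qquad\sum_{A\in\bV}\delta(A)=2b.
\end{equation}
So, there are few operations, and the problem is to find them. Comparing $Pa(Z_i)$ with $\bU_{i-1}$ in every step may take cubic time even if no arc is ever added, as when a complete DAG is reversed. Even a comparison sort in line 3 is too slow in general. We deal with the latter obstacle first, by showing that the in-degrees nearly reveal the order.

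\begin{lem}\label{lem:sort}
List the nodes in line 3 by non-decreasing number of parents. Then, insertion sort brings the list into the order $\beta$ with at most $\sum_{i=1}^k|\bQ_i|$ interchanges.
\end{lem}

To avoid comparing parent sets, we let each node remember the last step that handled it. For $i\geq 2$, step $i$ ends by giving $Z_i$ the {\em link} $\ell(Z_i)=Z_{i-1}$ and the list $\bR(Z_i)=\bP_i$, which replace any previous ones. Step 1 leaves $Z_1$ without a link, and initially there are no links. We call step $i$ {\em easy} if, at the start of the round, $Z_i$ has a link and it is one of $Z_1,\ldots,Z_k$. Otherwise, we call the step {\em hard}. The {\em size} of the step is $|Pa(Z_i)|$.

\begin{lem}\label{lem:easy}
Suppose that, at the start of a round, an active node $Z$ has the link $W$. Then, $W$ is active, neither node has been handled since the link was set, and $Pa(Z)=Fa(W)\sqcup\bR(Z)$. If step $i$ is easy with $\ell(Z_i)=Z_h$, then $h<i$ and
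\[
\bP_i=\bR(Z_i)\setminus\bT,\qquad \bQ_i=\bT\setminus\bR(Z_i),\qquad\text{where }\ \bT=\bQ_h\sqcup(\bU_{i-1}\setminus\bU_h).
\]
\end{lem}

The next lemma is the core of the analysis.

\begin{lem}\label{lem:hard}
There are $O(n\log n)$ hard steps, and their sizes add up to $O(b\log n)$.
\end{lem}

It remains to save a logarithmic factor in each hard step.

\begin{lem}\label{lem:sets}
Fix a constant $c$. Consider $n$ initially empty subsets of $\bV$ and a sequence of $O(n^2)$ operations on them, fixed in advance. An operation inserts some new elements into a set (in any order), deletes an element from a set, or queries the symmetric difference $\bA\triangle\bB$ of two sets. There is a randomized data structure, initialized in $O(n)$ time, that satisfies the following outside an event of probability at most $n^{-c}$. All the answers are correct, and every operation takes $O(n)$ time. Moreover, if the time is counted as zero on that event, then the expected amortized time is $O(1)$ per element inserted or deleted, and
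\[
O\big(1+|\bA\triangle\bB|+\min(|\bA|,|\bB|)/\log n\big)
\]
per query.
\end{lem}

We can now prove our main result.

\begin{thm}\label{the:main}
Let $G$ be a DAG with $n$ nodes, let $\alpha$ be a node ordering, and let $b$ be the number of arcs in $G_\alpha$. Then, $G_\alpha$ and a sequence of arc additions and covered arc reversals that transforms $G$ into $G_\alpha$ through DAGs can be computed
\begin{itemize}
\item[(i)] deterministically in $O(n+b\log n)$ time,
\item[(ii)] deterministically in $O(n^2)$ time, and
\item[(iii)] in $O(n+b)$ expected time with error probability at most $n^{-c}$, for any constant $c$.
\end{itemize}
\end{thm}

\begin{proof}
Since $G$ has at most $b$ arcs, we find an admissible $\beta$ in $O(n+b)$ time. By Theorem \ref{the:correct}, it suffices to implement Method C. We store $D$ as doubly linked lists of parents and of children, with their lengths and with pointers between the two entries of each arc. Adding an arc, or reversing an arc whose entry is at hand, takes constant time.

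We begin round $Y$ by scanning the children of $Y$. We order those smaller than $Y$ by a counting sort on their numbers of parents, and then apply insertion sort. By (\ref{eq:u}), both $k$ and the numbers of parents are at most $|\bU_k|\leq\delta(Y)$. By Lemma \ref{lem:sort}, line 3 thus takes $O(1+\delta(Y)+\sum_i|\bQ_i|)$ time. We mark each $Z_i$ with its index, so that an easy step is recognized in constant time. During the round, we keep the lists $\bQ_h$ found so far, the numbers $|\bU_h|$, and an array of the parents of $Y$ in order of arrival. We also mark these parents, and we erase all the marks when the round ends. Once $\bP_i$ and $\bQ_i$ are known, performing and reporting step $i$ takes $O(1+|\bP_i|+|\bQ_i|)$ time. By (\ref{eq:budget}), all this work adds up to $O(n+b)$.

In an easy step, we obtain $\bP_i$ and $\bQ_i$ from Lemma \ref{lem:easy}. The set $\bT$ consists of a stored list and a segment of the array. We compare it with $\bR(Z_i)$ by marking, in $O(1+|\bR(Z_i)|+|\bT|)$ time. Note that $|\bT|\leq|\bR(Z_i)|+|\bQ_i|$. Note also that $\bR(Z_i)$ is the set $\bP_j$ of a step in an earlier round. Each such set is used in this way at most once, since it is then replaced. By (\ref{eq:budget}), the easy steps take $O(b)$ time altogether.

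In a hard step, we compute the symmetric difference of $Pa(Z_i)\setminus\{Y\}$ and $\bU_{i-1}$, which is the current parent set of $Y$. The marks then split it into $\bP_i$ and $\bQ_i$. We consider three ways of doing so.

\begin{description}
\item[Case (i)] Scan both sets. Since $|\bU_{i-1}|\leq|Pa(Z_i)|+|\bQ_i|$, this takes $O(|Pa(Z_i)|+|\bQ_i|)$ time. The total is $O(b\log n)$ by Lemma \ref{lem:hard} and (\ref{eq:budget}).

\item[Case (ii)] Keep every parent set also as a vector of $n$ bits. Take the exclusive or of the two vectors word by word, and list its non-zero bits. Each of them is found in constant time with a precomputed table for the strings of $\lceil\frac12\log n\rceil$ bits. The step takes $O(n/\log n+|\bP_i|+|\bQ_i|)$ time. The total is $O(n^2)$ by Lemma \ref{lem:hard} and (\ref{eq:budget}).

\item[Case (iii)] Keep the parent sets also in the data structure of Lemma \ref{lem:sets}, where we may assume $c\geq 3$. Every step deletes $Y$ from the parents of $Z_i$, makes a query if it is hard, and inserts the new parents of $Z_i$ and $Y$. As long as the answers are correct, these operations are determined by $G$, $\alpha$ and $\beta$, so the lemma applies. Including the initial parent sets, $O(b)$ elements are inserted or deleted. The expected time for the queries is
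\[
O\Big(\sum_{\text{hard steps}}\big(1+|\bP_i|+|\bQ_i|+|Pa(Z_i)|/\log n\big)\Big)=O(b)
\]
by Lemma \ref{lem:hard} and (\ref{eq:budget}). Outside the exceptional event, the run always takes $O(n^3)$ time. We abort any run that exceeds this bound. The exceptional event then contributes $O(1)$ to the expected time.
\end{description}
\end{proof}

Bound (iii) is optimal for every input, because the output has size $\Theta(n+b)$. Bound (ii) is optimal as a function of $n$, even for trees: if $G$ consists of the arcs from node $n$ to all the other nodes, then $G_\alpha$ is complete.

\section{Inclusion Can Be Decided in Linear Time}\label{sec:inclusion}

Method G2H of Pe\~na (2011) constructs the sequence in Meek's conjecture in $O(n^3)$ time, provided that $I(H)\subseteq I(G)$. The following corollary lowers the time and also tests the proviso.

\begin{cor}\label{cor:meek}
Let $G$ and $H$ be DAGs with $n$ nodes and $e$ arcs in total. We can decide whether $I(H)\subseteq I(G)$ and, if so, transform $G$ into $H$ by arc additions and covered arc reversals such that every intermediate graph $D$ is a DAG with $I(H)\subseteq I(D)$. This takes $O(n+e)$ expected time with error probability at most $n^{-c}$. Deterministically, it takes $O(\min\{n^2,(n+e)\log n\})$ time.
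\end{cor}

\begin{proof}
Let $\alpha$ be consistent with $H$. By (F2), we have to decide whether $G_\alpha$ is a subgraph of $H$. Run the algorithm in Theorem \ref{the:main}, but answer no as soon as a step ends with more than $e$ arcs in $D$, or the insertion sorts have made more than $e$ interchanges in total. In either event, $G_\alpha$ has more than $e$ arcs (by Lemma \ref{lem:sort} in the second), so the answer is right.

A step adds fewer than $n$ arcs. Hence, the estimates in Section \ref{sec:time} apply to the part executed with $b\leq n+e$. The only work that they do not cover is the preparation of an interrupted round, which takes $O(n+e)$ time.

If the run finishes, check in linear time that $G_\alpha$ is a subgraph of $H$ and, if so, add the remaining arcs of $H$. By (F3), no operation creates an independence. Since the sequence ends in $H$, we have $I(H)\subseteq I(D)$ throughout.
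\end{proof}

Finally, we return to the consensus heuristic. Its output is the MDI map of $\cap_{i=1}^m I(G^i)$ relative to $\alpha$ (Pe\~na, 2011, Theorem 4).

\begin{cor}
Given $G^1,\ldots,G^m$ and $\alpha$, let $e$ be the number of arcs in the union of $G^1_\alpha,\ldots,G^m_\alpha$. This union can be computed in $O(m(n+e))$ expected time with error probability at most $mn^{-c}$, and deterministically in $O(m(n+e\log n))$ or $O(mn^2)$ time.
\end{cor}

\begin{proof}
Each $G^i_\alpha$ has at most $e$ arcs. Apply Theorem \ref{the:main} to each $G^i$, and merge the $m$ parent lists of each node by marking.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that a DAG can be reordered by arc additions and covered arc reversals within a constant factor of the time needed to write down the result. Inclusion between DAGs can likewise be decided within a constant factor of the time needed to read them. Every reordering performed during a search for a good consensus DAG benefits from the first result, whereas Theorem \ref{the:np} limits what such a search can guarantee.

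Two questions remain open. First, our linear bounds allow a small probability of error, and our deterministic bounds may exceed them by a logarithmic factor when the DAGs are not dense. A deterministic version of Lemma \ref{lem:sets} would close this gap. Second, we do not know whether AGREEMENT is NP-complete for two DAGs.

\section*{Appendix: Proofs of Lemmas \ref{lem:round}--\ref{lem:sets}}

\begin{proof}[Proof of Lemma \ref{lem:round}]
We maintain an ordering that is consistent with $D$, starting with $\beta$, and argue by induction over the rounds and steps. Step $i$ changes the parents of $Y$ and $Z_i$ only. So, just before it, $Y$ has the parents $\bU_{i-1}$, the node $Z_i$ still has the parents $Pa(Z_i)$, and the active children of $Y$ are $Z_i,\ldots,Z_k$.

Move $Y$ to the right until it immediately precedes $Z_i$. It passes none of its children, so the ordering remains consistent with $D$. Covering $Y\to Z_i$ adds the arcs from $\bP_i$ to $Y$ and from $\bQ_i$ to $Z_i$. Their tails precede both nodes, so consistency is kept. It is kept again when we reverse the arc and interchange $Y$ and $Z_i$. Now $Pa_D(Y)$ and $Fa_D(Z_i)$ both equal $\bU_i$. After the last step, $Y$ has no active children, and we move it past all the other active nodes. This gives the ordering claimed for the next round.

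Finally, $Z_i\notin\bU_{i-1}$, because $D$ is acyclic before step $i$. Together with the definitions, this gives (\ref{eq:u}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sort}]
Insertion sort makes one interchange for each pair $h<i$ such that $Z_i$ is listed before $Z_h$. By (\ref{eq:u}), $|Pa(Z_i)|=|\bU_i|-|\bQ_i|$ and the sets $\bU_i$ grow strictly. Thus, such a pair satisfies
\[
|\bU_i|-|\bQ_i|=|Pa(Z_i)|\leq|Pa(Z_h)|\leq|\bU_h|\leq|\bU_i|-(i-h).
\]
So, $i-h\leq|\bQ_i|$, which leaves at most $|\bQ_i|$ values of $h$ for each $i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:easy}]
Suppose that the link is set by step $j$ of some round. At the end of that round, $W$ is active and has the family $\bU_{j-1}$, and $Z$ has the parents $\bU_{j-1}\sqcup\bP_j$. So, the assertions hold at that time. Consider a later round $Y>Z$ at whose start they hold. If $W=Y$ or $W$ is handled in this round, then $Y\in Fa(W)\subseteq Pa(Z)$, so $Z$ is handled too. Whenever $Z$ is handled, its link is replaced or removed. Hence, if the link survives the round, then $W$ stays active, neither node is handled, and neither family changes.

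Now, let $\ell(Z_i)=Z_h$. Then, $Z_h$ is a parent of $Z_i$, so $h<i$ by Lemma \ref{lem:round}. Put $\bF=Fa(Z_h)\setminus\{Y\}$. Since $Y\in Fa(Z_h)$, we have $Pa(Z_i)\setminus\{Y\}=\bF\sqcup\bR(Z_i)$. By (\ref{eq:u}), $\bU_h=\bF\sqcup\bQ_h$, and so $\bU_{i-1}=\bF\sqcup\bT$. The formulas for $\bP_i$ and $\bQ_i$ follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
We define a rooted forest on the active nodes, which is used in the analysis only. Every non-root $W$ has a {\em successor} $s(W)$, the next node towards its root. Every node has a {\em mass}. The {\em weight} $w(Z)$ is the total mass of the subtree rooted at $Z$. Initially, every node is a root of mass 1. We maintain two invariants between rounds, for all active nodes $W$ and $Z$:
\begin{itemize}
\item[(I1)] If $s(W)=Z$, then $Fa_D(W)\subseteq Pa_D(Z)$.
\item[(I2)] If $\ell(Z)=W$, then $s(W)=Z$.
\end{itemize}
By (I1) and Lemma \ref{lem:round}, every node precedes its successor in $\beta$.

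In round $Y$, we update the forest in two stages. In the first stage, we delete $Y$. If $Y$ has a successor, then that node receives the mass of $Y$ and becomes the successor of every $W$ with $s(W)=Y$. Otherwise, these nodes $W$ become roots and the mass of $Y$ is discarded. This changes the weight of no remaining node, and (I1) still holds for the families at the start of the round.

Let $\bC=\{Z_1,\ldots,Z_k\}$. If $W\in\bC$ has a successor $Z$, then $Y\in Fa(W)\subseteq Pa(Z)$. Hence, $\bC$ is closed under taking successors, and $Z_k$ is a root. In the second stage, we set $s(Z_i)=Z_{i+1}$ for all $i<k$.

We check the invariants at the end of the round. For $W\in\bC$, (I1) follows from Lemma \ref{lem:round}. For $W\notin\bC$, the family of $W$ is unchanged and does not contain $Y$, whereas its successor loses no parent other than $Y$. So, (I1) holds for $W$ too. For $Z\in\bC$, (I2) holds by construction. For $Z\notin\bC$, the link $W$ of $Z$ is outside $\bC\cup\{Y\}$ by Lemma \ref{lem:easy}, so $s(W)$ is still $Z$.

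Next, we compare the weights $w$ before the round with the weights $w'$ after it. The subtree of a node outside $\bC$ contains no member of $\bC$, so its weight does not change. Let $\mu_i$ be the total mass of the nodes whose path to the root, after the first stage, meets $\bC$ for the first time at $Z_i$. These nodes include $Z_i$ itself. Then,
\[
w'(Z_i)=\mu_1+\cdots+\mu_i,
\]
whereas $w(Z_i)$ is the sum of some of these terms. Hence, weights never decrease, and they lie between 1 and $n$. Moreover, suppose that $i\geq2$ and that $Z_i$ starts the round with a link $W\notin\bC\cup\{Y\}$. By (I2), the whole subtree of $W$ is counted in $\mu_i$. Thus,
\begin{equation}\label{eq:weights}
w(W)\leq w'(Z_i)-w'(Z_{i-1}).
\end{equation}

Call step $i$ {\em heavy} if $i\geq 2$ and $w'(Z_{i-1})\geq\frac23w'(Z_i)$, and {\em light} otherwise. Since $1\leq w'(Z_1)\leq\cdots\leq w'(Z_k)\leq n$, a round has at most $1+\log_{3/2}n$ light steps.

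We now charge every hard step to a node $A$ such that the size of the step is at most $\delta(A)$. Let the step handle $Z=Z_i$ in round $Y$. Its size $|Pa(Z)|$ is at most $\delta(Z)$. By (\ref{eq:u}), it is also at most $|\bU_i|\leq\delta(Y)$. We use the first of the following cases that applies.

\begin{description}
\item[Case 1] $Z$ has not been handled before. Charge $Z$. This happens at most once per node.

\item[Case 2] The previous step that handled $Z$ was light. Charge the node $Y'$ in whose round that step took place. The parents of $Z$ have not changed since then, and they all became parents of $Y'$ by Lemma \ref{lem:round}. So, the size is at most $\delta(Y')$. This happens at most once per light step of round $Y'$.

\item[Case 3] $\ell(Z)=Y$. Charge $Y$. By (I2), $Z$ was the successor of $Y$, so this happens at most once in round $Y$.

\item[Case 4] The step is light. Charge $Y$. This happens at most once per light step of round $Y$.

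\item[Case 5] None of the above holds. The previous step that handled $Z$ was then heavy, and it gave $Z$ a link $W$. By Lemma \ref{lem:easy}, neither node has been handled since, so neither weight has changed. Thus, $w(W)\geq\frac23w(Z)$. The present step is hard and Case 3 does not apply, so $W\notin\bC\cup\{Y\}$. The present step is also heavy, so (\ref{eq:weights}) gives $w(W)\leq\frac13w'(Z)$. Therefore, $w'(Z)\geq 2w(Z)$. Charge $Z$. This happens at most $\log n$ times per node.
\end{description}

Every node is charged $O(\log n)$ times. Consequently, there are $O(n\log n)$ hard steps, and their total size is $O(\log n)\sum_A\delta(A)=O(b\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sets}]
Let $g=\lceil\sqrt{\log n}\,\rceil$. Give every $X\in\bV$ three uniformly random bit strings, all independent: a {\em hash value} of $\lceil\log(8n+8)\rceil$ bits, a {\em short label} of $g$ bits, and a {\em long label} of $\lambda=O(\log n)$ bits, where $\lambda$ is chosen below. The short or long label of a set is the exclusive or of the corresponding labels of its elements. It is zero for the empty set, and uniformly distributed for any fixed non-empty set.

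Let $K\leq 8n+8$ be a power of two. A {\em $K$-table} for a set $\bA$ has three levels of {\em cells}. The bottom cells are $K$ buckets, which list the elements of $\bA$ according to their hash values modulo $K$. Each of the other two levels is formed by grouping the cells below it into consecutive groups of $g$ {\em subcells}, the last group being possibly smaller. Every cell stores the long label of the set of elements under it. Every cell other than a bucket also stores the short labels of the sets under its subcells, packed into a string of $g^2=O(\log n)$ bits. A table is built in $O(K+|\bA|)$ time. Inserting or deleting an element changes the labels in three cells, which takes constant time.

For each set $\bA$, let $\sigma$ be the value of $|\bA|+1$ when its tables were last built. We keep a $K$-table for each of the at most five powers of two in $[\sigma/2,8\sigma]$. We rebuild them when $|\bA|+1$ leaves $[\sigma/2,2\sigma]$, which takes constant amortized time per update. Note that the values of $K$ in use do not depend on the random choices. An insertion needs no search. A deletion searches one bucket per table, whose expected size is $O(1)$ because $K\geq(|\bA|+1)/4$.

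Consider a query for $\Delta=\bA\triangle\bB$, where $|\bA|\leq|\bB|$. If $|\bB|+1>2(|\bA|+1)$, then $|\Delta|>|\bB|/2$, and we simply scan both sets. Otherwise, let $K$ be the power of two with $|\bB|+1\leq K<2(|\bB|+1)$. Both sets have a $K$-table. For a cell $u$, let $\Delta_u$ be the part of $\Delta$ hashed under $u$, and call $u$ {\em dirty} if $\Delta_u\neq\emptyset$. The labels of $\Delta_u$ are obtained as the exclusive or of those stored in the two tables. To {\em test} a set is to declare it empty iff its long label is zero.

We test $\Delta_u$ for every top cell $u$, and we process the dirty ones as follows. If the cell $u$ being processed is a bucket, we compare its two lists by marking and report $\Delta_u$. Otherwise, we take the exclusive or of its two packed strings. Each non-zero field reveals a dirty subcell $v$, and these fields are listed in constant time each by table lookup. We then test the set that remains of $\Delta_u$ after removing $\Delta_v$ for all the revealed $v$. Its long label is the exclusive or of those of $\Delta_u$ and these $\Delta_v$. If it is non-empty, we test $\Delta_v$ for every subcell $v$ of $u$. In either case, we go on to process all the dirty subcells found.

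We first analyze an idealized run in which every test is answered truthfully. It finds all the dirty cells, so its answers are correct. A query takes $O(n)$ time in the worst case, and so does any other operation. Testing the top cells takes $O(1+K/g^2)=O(1+|\bA|/\log n)$ time. Fix the hash values, and consider a cell with $r\geq 1$ dirty subcells. The probability that the short labels fail to reveal one of them is at most $r2^{-g}$. So, the expected time spent at the cell is $O(r+gr2^{-g})=O(r)$. As there are at most $3|\Delta|$ dirty cells, these times add up to $O(|\Delta|)$. Finally, the expected number of elements of $\bA\cup\bB$ in dirty buckets is at most $|\Delta|(1+|\bA\cup\bB|/K)\leq 3|\Delta|$. Thus, the idealized run meets the bounds claimed.

The idealized run makes $O(n^3)$ tests, and the sets tested do not depend on the long labels. The real run coincides with it unless one of these sets is non-empty and has long label zero. This event has probability $O(n^32^{-\lambda})$, which is at most $n^{-c}$ for a suitable $\lambda=O(\log n)$.
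\end{proof}

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\labelwidth}{0pt}}
\item Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In {\em Proceedings of UAI}, 87--98.
\item Chickering, D. M. (2002). Optimal structure identification with greedy search. {\em Journal of Machine Learning Research}, 3, 507--554.
\item Garey, M. R. and Johnson, D. S. (1979). {\em Computers and Intractability}. W. H. Freeman.
\item Geiger, D., Verma, T. and Pearl, J. (1990). Identifying independence in Bayesian networks. {\em Networks}, 20, 507--534.
\item Georgiadis, L., Kaplan, H., Shafrir, N., Tarjan, R. E. and Werneck, R. F. (2011). Data structures for mergeable trees. {\em ACM Transactions on Algorithms}, 7. arXiv:0711.1682.
\item Gillespie, M. I. and Olesky, D. D. (1995). Ordering Givens rotations for sparse QR factorization. {\em SIAM Journal on Matrix Analysis and Applications}, 16.
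\item Hare, D. R., Johnson, C. R., Olesky, D. D. and van den Driessche, P. (1993). Sparsity analysis of the QR factorization. {\em SIAM Journal on Matrix Analysis and Applications}, 14.
\item Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. {\em Networks}, 20, 491--505.
\item Matzkevich, I. and Abramson, B. (1992). The topological fusion of Bayes nets. In {\em Proceedings of UAI}.
\item Matzkevich, I. and Abramson, B. (1993a). Some complexity considerations in the combination of belief networks. In {\em Proceedings of UAI}. arXiv:1303.1472.
\item Matzkevich, I. and Abramson, B. (1993b). Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. In {\em Proceedings of UAI}. arXiv:1303.1473.
\item Meek, C. (1997). {\em Graphical Models: Selecting Causal and Statistical Models}. PhD thesis, Carnegie Mellon University.
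\item Pearl, J. (1988). {\em Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.
\item Pe\~na, J. M. (2011). Finding consensus Bayesian network structures. {\em Journal of Artificial Intelligence Research}, 42, 661--687. arXiv:1101.1715.
\item Puerta, J. M., Aledo, J. A., G\'amez, J. A. and Laborda, J. D. (2021). Efficient and accurate structural fusion of Bayesian networks. {\em Information Fusion}, 66, 155--169.
\item Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. {\em Stat}, 7, e183.
\item Rose, D. J., Tarjan, R. E. and Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. {\em SIAM Journal on Computing}, 5, 266--283.
\item Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. {\em Journal of Computer and System Sciences}, 26, 362--391.
\item Torrijos, P., G\'amez, J. A. and Puerta, J. M. (2026). Structural fusion of Bayesian networks with limited treewidth using genetic algorithms. arXiv:2609.10276.
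\item Wegman, M. N. and Carter, J. L. (1981). New hash functions and their use in authentication and set equality. {\em Journal of Computer and System Sciences}, 22, 265--279.
\end{list}
}

\end{document}
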